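\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{clm}{Claim}
\newcommand{\veps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\chck}{\mathsf{check}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Head}{\mathsf{Head}}
\newcommand{\sig}{\mathsf{sig}}

\begin{document}

\title{The Number of Calls Needed to Remove Outliers in Constrained Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{(An Optimal Deterministic Reduction)}
\institute{}
\maketitle

\begin{abstract}
A constrained $k$-median or $k$-means problem with $m$ outliers can be solved by repeatedly calling an algorithm for the same problem without outliers. Jaiswal and Kumar showed that, for points carrying one of $\ell$ labels, $((k+m)\ell/\veps)^{O(m)}$ calls preserve the approximation ratio up to a factor $1+\veps$. They asked how far this number can be lowered. We determine it up to a constant factor in the base of the exponential. Let the objective be the sum of $z$-th powers of distances, and let $\kappa=1+k\ell/m$. For $k\ge3$ the answer is $\Theta(\Phi)^m$, where
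\[
\Phi=\kappa+\frac{\kappa^{1-1/z}}{\veps\cdot\min\{m,\ \ln(e+\veps^{-1}\kappa^{-1/z})\}}.
\]
More precisely, we prove the following.
\begin{itemize}
\item A deterministic, non-adaptive reduction makes $O(\Phi)^m$ calls, in every metric space and for every constraint in the framework of Jaiswal and Kumar.
\item Every black-box reduction for this framework that calls the algorithm on sub-instances needs $\Omega(\Phi)^m$ calls, even if it is randomized and adaptive.
\end{itemize}
For example, if $k\ell=O(m)$ and $m\ge\ln(1/\veps)$, the answer is $\Theta\big(\frac{1}{\veps\log(2/\veps)}\big)^m$ for both $k$-median and $k$-means. The upper bound also sharpens the bound $(k/m+1/\veps)^{O(m)}$ that Zhang et al.\ recently obtained for $k$-median.
\end{abstract}

\section{Introduction}

In the $k$-median and $k$-means problems, we choose $k$ centers and assign the data points to them so that the sum of distances, or of squared distances, is as small as possible. Applications often add two requirements. One is a \emph{constraint} on the clustering: centers may have capacities, clusters may have minimum sizes, or each cluster may have to contain a fair mix of several groups. The other is robustness: up to $m$ points, the \emph{outliers}, may be discarded at no cost.

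Most algorithms for constrained clustering do not handle outliers. A general remedy is to produce a list of candidate outlier sets, run an outlier-free algorithm on the data with each candidate deleted, and keep the best answer. The overhead is the length $q$ of the list. Jaiswal and Kumar~\cite{jk23} showed that $q=((k+m)/\veps)^{O(m)}$ suffices for a very broad class of constraints, at the price of a factor $1+\veps$ in the approximation ratio. They left open whether, and by how much, $q$ can be reduced.

We answer this question with an upper and a lower bound that agree up to a factor $2^{O(m)}$, simultaneously in all the parameters.

\subsection{Preliminaries}

We use the framework of~\cite{jk23} in its labelled form. Write $[t]=\{1,\dots,t\}$ and fix a real $z\ge1$; the cases $z=1$ and $z=2$ are $k$-median and $k$-means. An instance consists of a finite set $X$ of \emph{clients} and a set $F$ of \emph{facilities} in a metric space with distance $D$, integers $k,m\ge1$, a labelling $\sigma:X\to[\ell]$, and a predicate $\chck$. Unlabelled problems have $\ell=1$.

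\begin{itemize}
\item A \emph{solution} $\Sigma$ is a partition $X_0,X_1,\dots,X_k$ of $X$, with empty parts allowed and $|X_0|\le m$, together with centers $f_1,\dots,f_k\in F$. The clients in $X_0$ are its outliers.
\item Its cost is $\cost(\Sigma)=\sum_{i\in[k]}\sum_{x\in X_i}D^z(x,f_i)$.
\item Its \emph{signature} consists of $(f_1,\dots,f_k)$ and the numbers $|X_i\cap\sigma^{-1}(l)|$ for $i\in[k]$ and $l\in[\ell]$.
\item The predicate $\chck$ is an arbitrary function of the signature. A solution is \emph{feasible} if $\chck$ accepts its signature.
\end{itemize}
We assume that a cheapest feasible solution exists, and write $\opt$ for its cost. It may have fewer than $m$ outliers. The framework covers capacities, lower bounds on cluster sizes, matroid constraints on the centers, fairness constraints, and separate outlier budgets for the labels.

For $X'\subseteq X$ and $F'\subseteq F$, the \emph{outlier-free instance} $(X',F')$ asks to cluster all of $X'$ with centers from $F'$, subject to the same $\chck$. We write $\A$ for an algorithm that returns an $\alpha$-approximate solution to such an instance or reports that it is infeasible. Its running time on inputs of size at most $n$ is $T_\A(n)\ge n$.

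As in~\cite{jk23}, we also use a $\beta$-approximation algorithm $\C$ for clustering without constraints or outliers, where $\beta$ is a constant. Its running time is $T_\C(n)$. We only need the case where the centers are chosen among the clients. Local search provides such an algorithm that is deterministic and runs in polynomial time~\cite{arya04,gt08}.

For $\veps\in(0,1]$, we use the following notation throughout:
\begin{equation}\label{eq:param}
\begin{gathered}
K=k\ell+m,\qquad \kappa=\frac Km,\qquad u=\frac1{\veps\kappa^{1/z}},\\
\Lambda=\min\{m,\ln(e+u)\},\qquad \Phi=\kappa\Big(1+\frac u\Lambda\Big).
\end{gathered}
\end{equation}
Note that $1\le\Lambda\le m$.

\subsection{Our results}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a constant $c$, depending only on $z$ and $\beta$, such that the following holds with $q=(c\,\Phi)^m$. Given an instance of an outlier constrained clustering problem and $\veps\in(0,1]$, a deterministic reduction finds an $\alpha(1+\veps)$-approximate solution using one call to $\C$ and at most $q$ calls to $\A$. Each call to $\A$ is on an instance $(X\setminus O,F)$ with $|O|\le m$, and the sets $O$ depend neither on $F$ nor on $\chck$. The total running time is $T_\C(n)+O(n\log n+q\cdot T_\A(n))$.
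\end{theorem}

Dropping the factor $\Lambda$ gives the simpler bounds
\[
O\Big(\kappa+\frac1\veps\Big)^m\ \text{ for $k$-median},\qquad
O\Big(\kappa+\frac{\sqrt\kappa}\veps\Big)^m\ \text{ for $k$-means}.
\]
Since $\kappa^m\le e^{k\ell}$, the overhead never exceeds $e^{k\ell}\cdot O(1/\veps)^m$. For instance, the FPT algorithms of~\cite{cl19} for $k$-median and $k$-means with hard capacities extend to $m$ outliers with overhead $e^k\cdot O(1/\veps)^m$.

For the lower bound, a \emph{black-box reduction} is a randomized algorithm with unlimited computation. It sees $X$, $F$, $D$ and $\sigma$. It may evaluate $\chck$ on signatures of its choice, and it may call $\A$ on any $(X',F')$ with $X'\subseteq X$ and $F'\subseteq F$. All these choices may be adaptive. The number of evaluations has to be limited, since otherwise one could try every signature, solve a minimum cost flow problem for each, and never call $\A$. We allow $o(n^{k/3})$ evaluations, where $n=|X|+|F|$ and the other parameters are held fixed.

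\begin{theorem}[Lower bound]\label{thm:lower}
Fix $k\ge3$, $m,\ell\ge1$, $z\ge1$, $\alpha\ge1$ and $\veps\in(0,1]$ with $\Phi>800$. Suppose that, for every instance with these parameters and every $\alpha$-approximation algorithm $\A$, a black-box reduction makes at most $Q$ calls to $\A$ and returns an $\alpha(1+\veps)$-approximate solution with probability at least $1/2$. Then
\[
Q\ \ge\ \frac12\Big(\frac{\Phi}{800}\Big)^m.
\]
For $\alpha=1$, the same bound holds for reductions whose calls have the form $(X',F)$, where $X'$ is an arbitrary multiset of clients.
\end{theorem}

When $\Phi\le800$, Theorem~\ref{thm:main} already gives $2^{O(m)}$ calls. The last sentence of Theorem~\ref{thm:lower} covers reductions that run $\A$ on coresets with integer weights. The theorem concerns reductions that work for the whole framework, as those of~\cite{jk23} and Theorem~\ref{thm:main} do. It does not exclude better reductions for a particular constraint or metric, or reductions that alter the metric.

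\subsection{Comparison with earlier work}

Bhattacharya et al.~\cite{bgjk20} gave an outlier to outlier-free reduction for Euclidean $k$-means. Agrawal et al.~\cite{aisx23} treated general metrics by means of coresets, with $((k+m)\log n/\veps)^{O(m)}$ calls. Dabas et al.~\cite{dgi23} extended the coreset approach to capacitated and fair clustering.

The reduction of Jaiswal and Kumar~\cite{jk23} is randomized, and its stated bound is $((k+m)\ell/\veps)^{O(m)}$. A closer count of its iterations gives a fairer comparison. For $\ell=1$ and $m\ge2$, this count is $O(k/m+\veps^{-1}\log m)^m$ for $k$-median and $O(k/m+\veps^{-2}m^2\log m)^m$ for $k$-means. With labels, $k/m$ becomes $\ell(1+k/m)$. Theorem~\ref{thm:main} removes all growth with $m$ from the base, and replaces $\ell(1+k/m)$ by $1+k\ell/m$. When $k\ell=O(m)$, it also lowers the dependence on $\veps$ for $k$-means from quadratic to at most linear.

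The best earlier bound that we know for a reduction of this kind is due to Zhang et al.~\cite{zhang26}. Their sampling-based reduction for $k$-median produces $(k/m+1/\veps)^{O(m)}$ instances. For $z=\ell=1$, our bound has the same form if constants in the exponent are ignored. In this case our gains are that the exponent is exactly $m$, that the term $1/\veps$ is divided by $\Lambda$, and that no randomness is used. Theorem~\ref{thm:main} holds, moreover, for every $z$, every $\ell$ and every $\chck$. We know of no earlier lower bound on the number of calls. Table~\ref{tab:compare} in the Appendix collects the bounds.

Another line of work designs algorithms for constrained clustering with outliers directly. It gives ratios $3+\veps$ and $9+\veps$ in general metrics~\cite{gjk20}, and $1+\veps$ for Euclidean $k$-means~\cite{zhf24}, with polynomial dependence on $m$ for fixed $k$ and $\veps$. These algorithms do not inherit the ratio of an arbitrary outlier-free algorithm.

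We use several known ideas. Starting from an unconstrained solution with $k+m$ centers goes back to~\cite{bgjk20,aisx23}. Exchanging an outlier for a nearby proxy with the same label is the central idea of~\cite{jk23}. Cutting clusters into pieces of bounded cost is familiar from coreset constructions such as~\cite{braverman22,huang23}. The lower bound follows the standard pattern of hiding a planted solution behind an oracle.

\subsection{Our Techniques}

We cut $X$ into $O(K)$ \emph{cells}. Each cell has one label, and its cost around a single point is $O(\opt/K)$. There are only $O(\kappa)^m$ ways to say which cells contain outliers, and those cells together cost only $O(\opt/\kappa)$. We sort each cell from the outside in. An outlier near the front of its cell can be guessed exactly. An outlier further back is exchanged for a proxy from the same cell.

The first new point is the choice of proxies. After an exchange, the former outlier takes the place of the proxy in its cluster. For $z>1$, the damage grows with the distance from the proxy to its center, and a constraint can force this distance to be large. We therefore prepare many disjoint blocks of possible proxies. By averaging, one choice of blocks is cheap in the unknown solution. This is what removes the factor $1/\veps^2$ for $k$-means. Our proxies are also never outliers themselves, so the chains of exchanges in~\cite{jk23}, which cost a factor $m$, do not arise.

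The second new point is that the boundary between front and back depends on the number $j$ of exchanges. If $j$ is small, each exchange may be crude, so the front can be short. If $j$ is large, the front is long, but only $m-j$ outliers have to be guessed. This trade-off saves the factor $\Lambda$.

The lower bound turns this picture into an instance. There are $\Theta(K)$ groups of $\Theta(1+u/\Lambda)$ clients each, and $m$ random groups hide one outlier each. An inferior solution is always available. The algorithm $\A$ can return it unless the call identifies all $m$ groups and nearly all the outliers.

Section~\ref{sec:alg} describes the reduction, Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Algorithm}\label{sec:alg}

We may assume $|X|>m$, since otherwise we can try all subsets of $X$. Put
\[
\gamma=2+2\beta^{1/z},\qquad s=z(5\gamma)^z\,u,\qquad H_j=\lceil js/m\rceil\quad(j\ge1).
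\]

\paragraph{Anchors.}
Run $\C$ on $X$ to obtain a set $C\subseteq X$ of at most $k+m$ centers. For each $C'\subseteq C$ of size $\min\{k,|C|\}$, discard the $m$ clients farthest from $C'$, and sum $D^z(x,C')$ over the other clients. Let $C^*$ minimize this sum, let $Z$ be its set of discarded clients, and let $R$ be the value of the sum. We call the points of $C^*$ \emph{anchors}. The \emph{weight} of a client $x$ is $D^z(x,C^*)$, so $X\setminus Z$ has total weight $R$.

\paragraph{Cells.}
Every client in $Z$, and every other client of weight more than $R/K$, forms a cell by itself. Divide the remaining clients into at most $k\ell$ classes by label and nearest anchor. Scan each class, adding clients to the current cell, and close the cell as soon as its weight exceeds $R/K$. Any clients left at the end of the class form one more cell. Finally, order each cell by non-increasing weight. All ties are broken in a fixed way.

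\begin{definition}
A \emph{profile} assigns a non-negative integer $p_P$ to every cell $P$, so that at most $m$ of these integers are positive and their sum is at most $2m$.
\end{definition}

\paragraph{Heads and blocks.}
Fix a profile $p$ and a \emph{level} $j\ge1$, and consider only cells with $p_P>0$. The \emph{head} of such a cell $P$ consists of its first $(2p_P+1)H_j$ clients, or of all of $P$ if it has fewer. Let $\Head_j$ be the union of the heads.

Call $P$ \emph{long} if it has a client outside its head. In a long cell, skip the first $H_j$ clients and cut the rest of the head into \emph{blocks} $B_{j,1}(P),\dots,B_{j,H_j}(P)$ of $2p_P$ clients each. Let $B_{j,i}$ be the union of $B_{j,i}(P)$ over the long cells. Then
\begin{equation}\label{eq:sizes}
\Head_j\subseteq\Head_{j+1},\qquad |\Head_j|\le5mH_j,\qquad |B_{j,i}|\le4m.
\end{equation}
For level $0$, set $H_0=1$ and $B_{0,1}=\emptyset$. The reduction is Algorithm~\ref{alg:main}.

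\begin{algorithm}[ht]
\caption{Deterministic outlier to outlier-free reduction.}\label{alg:main}
Compute the anchors and the ordered cells, and set $\cL\gets\emptyset$.\;
\For{each profile $p$, each $j\in\{0,\dots,m\}$ and each $i\in[H_j]$}{
  \For{each $Y\subseteq\Head_{j+1}$ with $|Y|\le m-j$ and each $W\subseteq B_{j,i}$}{
    If $|W|=j$, add $Y\cup W$ to $\cL$.\label{line:add}\;
  }
}
Run $\A$ on $(X\setminus O,F)$ for each $O\in\cL$.\;
Output the cheapest solution found, with its set $O$ as the outliers.\;
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We first record the properties of the anchors and the cells. We then show that $\cL$ contains a good outlier set, and finally we bound the size of $\cL$.

\begin{clm}\label{cl:anchor}
Every solution $\Sigma$ satisfies $R\le\gamma^z\cost(\Sigma)$.
\end{clm}
\begin{proof}
Let $\Sigma$ have parts $X_0,\dots,X_k$ and centers $f_1,\dots,f_k$. In each non-empty $X_i$ with $i\ge1$, let $y_i$ be a client closest to $f_i$. Then $D(x,y_i)\le2D(x,f_i)$ for all $x\in X_i$. The clients $y_i$ together with $X_0$ form a set of at most $k+m$ centers, so
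\[
\sum_{x\in X}D^z(x,C)\le\beta\,2^z\cost(\Sigma).
\]
Let $c_i$ be a point of $C$ closest to $f_i$. For $x\in X_i$,
\[
D(x,c_i)\le D(x,f_i)+D(f_i,C)\le2D(x,f_i)+D(x,C).
\]
Minkowski's inequality now gives $\sum_{i\in[k]}\sum_{x\in X_i}D^z(x,c_i)\le\gamma^z\cost(\Sigma)$. Some candidate $C'$ contains $c_1,\dots,c_k$. For this candidate, discarding the $m$ farthest clients is at least as good as discarding $X_0$. \qed
\end{proof}

\begin{clm}\label{cl:cells}
There are at most $2K$ cells, and the clients of a cell share a label. If $H\ge1$ and two clients $x,y$ both come after the first $H$ clients of the same cell, then $D^z(x,y)\le2^{z+1}R/(KH)$.
\end{clm}
\begin{proof}
The set $Z$ gives $m$ cells. Outside $Z$, at most $K$ cells have weight more than $R/K$. Every other cell is the last one of its class, so there are at most $k\ell$ of those. The total is at most $2K$. The statement on labels holds by construction.

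A cell with at least two clients has weight at most $2R/K$, and its clients have a common nearest anchor. By the ordering, $x$ and $y$ each have weight at most $2R/(KH)$. The triangle inequality through the anchor gives the last statement. \qed
\end{proof}

The next lemma is the core of the argument. It applies to every solution, feasible or not.

\begin{lemma}\label{lem:exchange}
For every solution $\Sigma$, there is a solution $\Sigma'$ with the same signature whose outlier set belongs to $\cL$ and whose cost is at most $(1+\veps)\cost(\Sigma)$.
\end{lemma}
\begin{proof}
Let $O$ be the outlier set of $\Sigma$, and let $\omega=\cost(\Sigma)$. For $y\notin O$, let $d(y)$ be the distance from $y$ to the center of its cluster. For a cell $P$, put $t_P=|O\cap P|$ and $\omega_P=\sum_{y\in P\setminus O}d(y)^z$.

\smallskip\noindent\emph{The profile.}
Set $p_P=0$ if $t_P=0$, and $p_P=t_P+\lfloor m\omega_P/\omega\rfloor$ otherwise. If $\omega=0$, the second term is taken to be $0$. Since $\sum_Pt_P\le m$ and $\sum_P\omega_P=\omega$, this is a profile. Every cell that meets $O$ satisfies
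\begin{equation}\label{eq:profile}
p_P\ge t_P\ge1\qquad\text{and}\qquad \omega_P\le p_P\,\omega/m.
\end{equation}

\smallskip\noindent\emph{The level.}
Let $O_0=O$, and let $O_j=O\setminus\Head_j$ for $j\ge1$. These sets form a decreasing chain. Take the largest $j\in\{0,\dots,m\}$ with $|O_j|\ge j$. Then $|O_{j+1}|\le j$: for $j<m$ this follows from maximality, and for $j=m$ from $|O|\le m$. Hence there is a set $N$ with
\[
O_{j+1}\subseteq N\subseteq O_j,\qquad|N|=j.
\]
Put $Y=O\setminus N$, so that $Y\subseteq\Head_{j+1}$ and $|Y|\le m-j$. If $j=0$, then $O=Y\in\cL$ and we take $\Sigma'=\Sigma$. Assume from now on that $j\ge1$, and note that $j/H_j\le m/s$.

\smallskip\noindent\emph{The proxies.}
Let $n_P=|N\cap P|$. A cell with $n_P>0$ is long at level $j$. Each of its blocks has $2p_P$ clients, so by~\eqref{eq:profile} at least $p_P\ge n_P$ of them lie outside $O$. For $i\in[H_j]$, form $W_i$ by taking, from each such cell, the $n_P$ clients of $B_{j,i}(P)\setminus O$ with the smallest values of $d$. They account for at most a fraction $n_P/p_P$ of the sum of $d(y)^z$ over $B_{j,i}(P)\setminus O$. The blocks are disjoint, so~\eqref{eq:profile} gives
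\[
\sum_{i\in[H_j]}\ \sum_{y\in W_i}d(y)^z\ \le\sum_{P:\,n_P>0}\frac{n_P}{p_P}\,\omega_P\ \le\ \frac{j\omega}m.
\]
Therefore one of these sets, say $W=W_i$, satisfies
\begin{equation}\label{eq:xi}
\xi^z:=\sum_{y\in W}d(y)^z\le\frac{j\omega}{mH_j}\le\frac\omega s.
\end{equation}
Since $W\subseteq B_{j,i}$ and $|W|=j$, we have $Y\cup W\in\cL$.

\smallskip\noindent\emph{The exchange.}
Let $\mu:N\to W$ be a bijection that maps each client into its own cell. Obtain $\Sigma'$ by putting each $x\in N$ into the cluster of $\mu(x)$ and making $\mu(x)$ an outlier. This is possible because $W\cap O=\emptyset$. The new outlier set is $Y\cup W$. The signature is unchanged, since $x$ and $\mu(x)$ have the same label.

Both $x$ and $\mu(x)$ come after the first $H_j$ clients of their cell. By Claims~\ref{cl:anchor} and~\ref{cl:cells},
\begin{equation}\label{eq:eta}
\eta^z:=\sum_{x\in N}D^z(x,\mu(x))\le\frac{2^{z+1}jR}{KH_j}\le\frac{(4\gamma)^z\,\omega}{\kappa s}.
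\end{equation}
In $\Sigma'$, a client $x\in N$ is within distance $d(\mu(x))+D(x,\mu(x))$ of its center. By Minkowski's inequality, the clients of $N$ pay at most $(\xi+\eta)^z$ in total, while those of $W$ no longer pay $\xi^z$. From~\eqref{eq:xi} and~\eqref{eq:eta} we have $\eta\le4\gamma\kappa^{-1/z}(\omega/s)^{1/z}$ and $\xi+\eta\le5\gamma(\omega/s)^{1/z}$. Thus
\[
\cost(\Sigma')-\omega\le(\xi+\eta)^z-\xi^z\le z\eta(\xi+\eta)^{z-1}
\le\frac{z(5\gamma)^z\,\omega}{\kappa^{1/z}s}=\veps\omega,
\]
as required. \qed
\end{proof}

The following estimate turns the trade-off between levels into the factor $\Lambda$.

\begin{clm}\label{cl:calc}
Let $V=1+u/\Lambda$. For every $j\in[m]$, we have $(1+ju/m)^{m-j+1}\le(2V)^m$.
\end{clm}
\begin{proof}
Let $L=\ln(e+u)\ge\Lambda$. Using $L\ge1$ and $eL\le2e^{L/2}$, we get
\[
V\ge\frac{1+u}L\ge\frac{e^L}{eL}\ge\frac{e^{L/2}}2,
\]
so $e^{\Lambda/2}\le2V$. Put $y=(j-1)\Lambda/m$. Since $\Lambda\le m$, we have $j\Lambda/m\le1+y$. Hence $1+ju/m\le V(1+y)\le2Ve^{y/2}$, and
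\[
(1+ju/m)^{m-j+1}\le(2V)^{m-j+1}e^{my/2}=(2V)^{m-j+1}\big(e^{\Lambda/2}\big)^{j-1}.
\]
The right side is at most $(2V)^m$. \qed
\end{proof}

\begin{lemma}\label{lem:count}
Line~\ref{line:add} of Algorithm~\ref{alg:main} is executed $O(\Phi)^m$ times, where the hidden constant depends only on $z$ and $\beta$.
\end{lemma}
\begin{proof}
There are $\binom{2m}t$ sequences of $t$ positive integers with sum at most $2m$. So the number of profiles is at most
\[
\sum_{t=0}^m\binom{2K}t\binom{2m}t\le4^m\Big(\frac{2eK}m\Big)^m=(8e\kappa)^m.
\]
Fix a profile and a level $j$. By~\eqref{eq:sizes}, the number of choices of $Y$ is at most
\[
\sum_{t=0}^{m-j}\frac{(5mH_{j+1})^t}{t!}\le(5e)^mH_{j+1}^{m-j}.
\]
There are $H_j$ choices of $i$, and at most $16^m$ choices of $W$ for each. Level $0$ thus contributes at most $(5e)^mH_1^m$ executions. For $j\ge1$ we have $H_{j+1}\le2H_j$, so level $j$ contributes at most $(160e)^mH_j^{m-j+1}$.

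Finally, $H_j\le z(5\gamma)^z(1+ju/m)$. Claim~\ref{cl:calc} therefore gives $H_j^{m-j+1}\le(2z(5\gamma)^zV)^m$ for all $j\in[m]$. There are $m+1\le2^m$ levels, and $\kappa V=\Phi$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Every set in $\cL$ has at most $m$ clients, so every solution found by $\A$ yields a feasible solution of the original instance. Apply Lemma~\ref{lem:exchange} to an optimal solution. Since feasibility depends only on the signature, some instance $(X\setminus O,F)$ with $O\in\cL$ has a feasible solution of cost at most $(1+\veps)\opt$. The output therefore costs at most $\alpha(1+\veps)\opt$. Lemma~\ref{lem:count} bounds the number of calls.

For the running time, we store the $m+1$ points of $C$ nearest to each client (all of $C$ if it is smaller). This takes time $O(n(k+m))$. A candidate $C'$ omits at most $m$ points of $C$, so it can then be evaluated in time $O(nm)$. There are at most $\binom{k+m}m\le(e\kappa)^m$ candidates. Since $m\le2^m$ and $k+m\le(2\kappa)^m$, the anchors take time $O(qn)$ once $c$ is large enough. Forming and ordering the cells takes time $O(n\log n)$, and each iteration takes time $O(n)$ besides its call to $\A$. \qed
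\end{proof}

\section{Lower bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The metric space will be fixed, and a random secret will affect only $\chck$ and $\A$. Put
\begin{gather*}
a=\lfloor k/3\rfloor,\qquad b=k-2a,\qquad G=\max\{m,a\ell\},\qquad g=\max\Big\{1,\Big\lfloor\frac u{4\Lambda}\Big\rfloor\Big\},\\
\Delta=\kappa^{1/z},\qquad\delta=(\Delta+1)^z-\Delta^z\ge\kappa^{1-1/z}.
\end{gather*}
Since $a\ge k/5$ and $g\ge\max\{1,u/(8\Lambda)\}$, we have
\begin{equation}\label{eq:Gg}
K/6\le G\le K,\qquad\Phi\le9\kappa g.
\end{equation}

\paragraph{Clients.}
There are $G$ \emph{groups} of $g$ clients each. By~\eqref{eq:Gg} and $\Phi>800$, we have $|X|=Gg>m$. A \emph{type} is a pair $(i,l)\in[a]\times[\ell]$. Give each group a type so that every type is used. A client of type $(i,l)$ has label $l$ and belongs to \emph{site} $i$. Let $X^i$ be the set of clients of site $i$. Define
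\[
\omega=(G-m)g+m(g-1)\kappa,\qquad\tau=\alpha(1+2\veps)\omega,\qquad\Gamma=\big(\tau-(|X|-m-1)\big)^{1/z}.
\]
Then $|X|-m\le\omega\le2Kg$, and so $\Gamma\ge1$. Moreover,
\begin{equation}\label{eq:gap}
\text{if }g\ge2,\text{ then }\quad\frac{2\veps\omega}\delta\le\frac{4\veps Kg}{\kappa^{1-1/z}}=\frac{4mg}u\le\frac m\Lambda.
\end{equation}

\paragraph{Facilities and distances.}
Let $M$ be a large integer. We take the shortest path metric of the following bipartite graph between facilities and clients.
\begin{itemize}
\item Site $i$ has a \emph{home} $h_i$, joined to each client of $X^i$ by an edge of length $1$.
\item For every $U\subseteq X^i$, site $i$ has a facility $f_{i,U}$. It is joined to the clients of $U$ by edges of length $\Delta+1$, and to those of $X^i\setminus U$ by edges of length $\Delta$.
\item There are $b$ disjoint sets of $M$ \emph{keys}. Each key is joined to every client by an edge of length $\Gamma$.
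\end{itemize}
Every edge is a shortest path. Indeed, any other path between its ends has at least three edges, all lengths are at least $1$, and the lengths of the edges at one facility differ by at most $1$. A path between different sites passes through a key, so its length is at least $2\Gamma$. Consequently:
\begin{quote}
$(*)$\quad A solution costs at least $\tau$ if it serves at least $|X|-m$ clients and serves one of them by a key or by a facility of another site.
\end{quote}

\paragraph{The secret.}
A \emph{transversal} is a set $S$ of $m$ clients from $m$ different groups. These groups, and their clients, are \emph{active} for $S$. The clients of one type are either all active or all inactive: if $G=a\ell$, each type is a single group, and if $G=m$, all groups are active.

Let $S$ be a transversal, let $U$ be a set of active clients, and let $w=(w_1,\dots,w_b)$ contain one key from each of the $b$ sets. Consider the $k$ centers
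\[
h_1,\dots,h_a,\quad f_{1,U\cap X^1},\dots,f_{a,U\cap X^a},\quad w_1,\dots,w_b.
\]
Discard $S$. At each site $i$, send the other active clients to $f_{i,U\cap X^i}$ and the inactive clients to $h_i$. Let $\sig(S,U,w)$ be the signature of this solution. For $U=S$, the solution costs exactly $\omega$.

Let $\chck_0$ accept a signature if and only if some non-empty cluster has a key as its center. The secret is a uniformly random pair $(S,w)$. The predicate $\chck$ accepts everything that $\chck_0$ accepts, and also the \emph{planted} signature $\sig(S,S,w)$. Thus $\opt\le\omega$. Since $\tau>\alpha(1+\veps)\omega$, property $(*)$ shows that every $\alpha(1+\veps)$-approximate solution has the planted signature.

The next claim and definition allow multisets, for later use. We say that a multiset $X'$ of clients \emph{matches} $S$ if it has as many elements of each type as $X\setminus S$.

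\begin{clm}\label{cl:cost}
Consider an outlier-free solution on a multiset $X'$ with signature $\sig(S,U,w)$. If some client is served by a facility of another site, the cost is at least $\tau$. Otherwise, $X'$ matches $S$ and the cost is $\omega+\delta t$, where $t$ is the number of elements of $X'$ in $U$, counted with multiplicity.
\end{clm}
\begin{proof}
The signature forces $|X'|=|X|-m$, so the first statement is $(*)$. In the other case, since the clusters of the keys are empty, the elements of type $(i,l)$ are exactly the elements with label $l$ in the two clusters of site $i$. The signature fixes their number, so $X'$ matches $S$. It also sends all of them to $h_i$ if the type is inactive, and all of them to $f_{i,U\cap X^i}$ if it is active. Hence $(G-m)g$ elements pay $1$ and $m(g-1)$ elements pay $\Delta^z=\kappa$, with an extra $\delta$ for each element in $U$. \qed
\end{proof}

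\begin{definition}
For a call on $(X',F')$, let $J$ be the set of clients that are active for $S$ and do not occur in $X'$. The call is a \emph{hit} if $X'$ matches $S$, $|J|<2m$, and $\delta\,|S\setminus J|<2\veps\omega$.
\end{definition}

Let $\A_0$ be a fixed deterministic algorithm that solves outlier-free instances exactly under $\chck_0$. It does not depend on the secret. Define $\A$ to answer exactly under $\chck$ on hits, and to answer as $\A_0$ does on all other calls.

\begin{lemma}\label{lem:oracle}
$\A$ is an $\alpha$-approximation algorithm under $\chck$ on all instances $(X',F')$ with $X'\subseteq X$ and $F'\subseteq F$.
\end{lemma}
\begin{proof}
Consider a call that is not a hit. If the instance has no solution with the planted signature, then $\chck$ and $\chck_0$ give it the same feasible solutions, and the answer is exact.

Otherwise, $|X'|=|X|-m$ and $F'$ contains the planted centers. Using these centers, send one client to $w_1$ and every other client to its home. This solution is accepted by $\chck_0$ and costs $\tau$. So $\A_0$ returns a solution that costs at most $\tau$ and is optimal under $\chck_0$.

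It remains to show that every solution with the planted signature costs at least $\tau/\alpha=(1+2\veps)\omega$. By Claim~\ref{cl:cost}, we may assume that $X'$ matches $S$ and that the cost is at least $\omega+\delta|S\setminus J|$. Since $X'$ is a set that matches $S$, we have $|J|=m$. The call is not a hit, so $\delta|S\setminus J|\ge2\veps\omega$. \qed
\end{proof}

\begin{lemma}\label{lem:hit}
A fixed call, on a set or a multiset $X'$, is a hit with probability at most $(800/\Phi)^m$.
\end{lemma}
\begin{proof}
Whether $X'$ matches $S$ depends only on the set of active groups, and it holds for at most one such set. Indeed, if $G=a\ell$, the numbers of elements of each type identify the set, and if $G=m$, there is only one set. This set is chosen with probability $\binom Gm^{-1}\le(6/\kappa)^m$.

Condition on this choice. Now $J$ is fixed, and we may assume $|J|<2m$. The transversal $S$ contains an independent uniform client from each active group. We show that the conditional probability of a hit is at most $(2e^2/g)^m$. This is trivial for $g=1$, so let $g\ge2$.

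By~\eqref{eq:gap}, a hit requires $|S\setminus J|<m/\Lambda$. Equivalently, $|S\cap J|\ge r$, where $r=\lfloor m-m/\Lambda\rfloor+1\le m$. A union bound over the sets $I$ of $r$ active groups shows that this has probability at most
\[
\sum_{I}\prod_{P\in I}\frac{|J\cap P|}g\le\frac{(2m/g)^r}{r!}\le(2e)^mg^{-r}.
\]
If $\Lambda=m$, then $r=m$. Otherwise $\Lambda=\ln(e+u)$, so $g\le e^\Lambda$ and $g^{m-r}\le g^{m/\Lambda}\le e^m$. In both cases $g^{-r}\le(e/g)^m$, which gives the conditional bound.

By~\eqref{eq:Gg}, the probability of a hit is at most $(12e^2/(\kappa g))^m\le(108e^2/\Phi)^m$, and $108e^2<800$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}, first statement]
Fix the random bits of the reduction, and run it with $\chck_0$ and $\A_0$. This run does not depend on the secret. It makes at most $Q$ calls and at most $E=o(n^{k/3})$ evaluations. The run with $\chck$ and $\A$ is identical, unless one of these calls is a hit or one of these evaluations is at the planted signature. If the runs are identical, the reduction succeeds only if its output has the planted signature.

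A fixed signature is the planted one with probability at most $M^{-b}$, because it must contain $w$. By Lemma~\ref{lem:hit}, and averaging over the random bits, the success probability is at most
\[
Q\,(800/\Phi)^m+(E+1)M^{-b}.
\]
By Lemma~\ref{lem:oracle}, it is at least $1/2$. Now let $M\to\infty$ with all other parameters fixed. Then $n=bM+O(1)$ and $b\ge k/3$, so the second term tends to $0$. Hence $Q\ge\frac12(\Phi/800)^m$. \qed
\end{proof}

\subsection*{Extension to weighted calls}

Let $\alpha=1$, and let the calls have the form $(X',F)$ with $X'$ a multiset. A call can now omit many clients and still match $S$. To make this useless, we let $\chck_0$ also accept every signature $\sig(S',U,w')$ in which $S'$ is a transversal, $U$ is a set of at least $2m$ clients active for $S'$, and $w'$ is arbitrary. The enlarged $\chck_0$ is still independent of the secret. Define $\chck$, $\A_0$ and $\A$ from it as before. Two facts need to be checked.

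First, the new signatures give no good solution to the instance with outliers. They exist only if $g\ge2$. A solution with such a signature serves at least $m$ clients of $U$. By Claim~\ref{cl:cost}, it costs at least $\min\{\tau,\omega+\delta m\}$, and this equals $\tau$ by~\eqref{eq:gap}. So a successful output must still have the planted signature.

Second, $\A$ is exact on calls that are not hits. The proof of Lemma~\ref{lem:oracle} used that $X'$ is a set only to obtain $|J|<2m$. In the remaining case, $|J|\ge2m$, and some solution with the planted signature serves every client within its site. Replace each center $f_{i,S\cap X^i}$ of this solution by $f_{i,J\cap X^i}$. The new signature is $\sig(S,J,w)$, which $\chck_0$ accepts. By Claim~\ref{cl:cost}, the new cost is $\omega$, and no solution with the planted signature costs less than $\omega$. So $\A_0$ is optimal in this case too.

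Lemma~\ref{lem:hit} and the final averaging argument apply unchanged. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusion and Open Problems}

For general constraints and $k\ge3$, a black-box reduction that removes $m$ outliers needs $\Theta(\Phi)^m$ outlier-free calls. This number is attained by one deterministic list of outlier sets, which serves all facility sets and all constraints at once. Randomness, adaptivity and the freedom to delete facilities can improve only the constant in the base.

Several questions remain. We have not determined that constant, nor proved a lower bound for $k\le2$. Our lower bound allows a reduction either to delete facilities or to reweight clients, and we do not know whether doing both helps. Finally, the hard constraint in Section~\ref{sec:lower} is artificial. It would be interesting to know whether a standard constraint, such as fairness, already requires lists of length $\Omega(\Phi)^m$.

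\appendix
\section{Tables}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Reference} & \textbf{Setting} & \textbf{Number of calls} & \textbf{Kind}\\ \hline
\cite{aisx23} & $k$-median, $k$-means & $((k+m)\log n/\veps)^{O(m)}$ & randomized\\ \hline
\cite{jk23} & any $\chck$, $z\in\{1,2\}$ & $((k+m)\ell/\veps)^{O(m)}$ & randomized\\ \hline
\cite{zhang26} & $k$-median & $(k/m+1/\veps)^{O(m)}$ & randomized\\ \hline
Theorem~\ref{thm:main} & any $\chck$, $z\ge1$ & $O\big(\kappa+\kappa^{1-1/z}/(\veps\Lambda)\big)^m$ & deterministic\\ \hline
Theorem~\ref{thm:lower} & worst-case $\chck$, $z\ge1$ & $\Omega\big(\kappa+\kappa^{1-1/z}/(\veps\Lambda)\big)^m$ & lower bound\\ \hline
\end{tabular}
\medskip
\caption{Number of outlier-free calls for a loss of $1+\veps$ in the approximation ratio. The quantities $\kappa$ and $\Lambda$ are defined in~\eqref{eq:param}.}\label{tab:compare}
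\end{table}

\end{document}
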